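# The Power of Robust Permutation Tests under Heavy Tails: When Irrelevant Instruments Help

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper derives the local power of the heteroskedasticity-robust permutation Anderson–Rubin (PAR) test when the errors may have infinite variance and the number of instruments $k$ may be as large as a fraction of the sample size $n$. The instruments are independent of the errors, so the test is exact. An algebraic identity shows that studentization replaces the residuals by Student-$t$ scores whose tuning is set by $k/n$. For errors with tail index $\nu\in[1,2)$, and instruments that are Gaussian apart from a fixed number of them, the test detects concentration parameters of order $n^{2/\nu-1}k^{3/2-2/\nu}$. Adding pure noise to the instruments therefore improves this rate if and only if $\nu<4/3$. With Cauchy errors it can raise the limiting power from the nominal level to one. When $k$ is proportional to $n$, the PAR test can be more powerful than the Wilcoxon rank test.

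## 1 Introduction

Tuvaandorj (2024) proposes permutation versions of the heteroskedasticity-robust Anderson–Rubin (AR) test in the linear instrumental variables (IV) model. When the instruments are independent of the error, the PAR test is exact for every error distribution and every number of instruments. This protects its size against heavy tails. Its power is known there only for fixed $k$ and errors with more than four moments, and Section 3.1 of that paper suggests that rank tests are likely to dominate it when the tails are heavy.

This paper asks how much power the test has where its exactness matters most, with heavy tails and many instruments. One would expect the two difficulties to reinforce each other. We show that the second can offset the first.

The contributions are as follows. First, we give a finite-sample identity, valid for any instruments. It writes the robust AR statistic as a quadratic form in Student-$t$ scores of the residuals, with $n/k-1$ degrees of freedom.

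Second, we obtain the limiting power function when $k/n\to\tau\in(0,1)$. The errors need not be symmetric or have a finite variance.

Third, we obtain the detection boundary for fixed $k$, and the limiting power when $k\to\infty$ and $k/n\to0$. These results reveal a transition at tail index $4/3$. Below it, computer-generated instruments that are unrelated to the data make the test detect alternatives it would otherwise miss.

Finally, we compare the PAR test with the homoskedastic AR test and the Wilcoxon rank test of Andrews and Marmer (2008). For some Student errors with a finite mean, it is more powerful than both.

**Discussion of the related literature.** Permutation inference with instruments is developed by Imbens and Rosenbaum (2005), and the studentization used by the PAR test follows DiCiccio and Romano (2017). Tuvaandorj (2024) also treats the null distribution when $k^3/n\to0$. The closest work with $k$ proportional to $n$ is Boot and Ligtenberg (2025). They derive the null distribution of the same statistic under reflection invariance and study power by simulation. We borrow their use of random signs, which goes back to Efron (1969).

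Many-instrument AR tests whose weighting matrix does not involve the residuals are studied by Anatolyev and Gospodinov (2011) and Mikusheva and Sun (2022), under fourth-moment conditions. The effect found here comes from the residuals in the weighting matrix and is absent from those tests. Bai and Saranadasa (1996) and Pan and Zhou (2011) analyze Hotelling's statistic in high dimensions under similar moment conditions. Feng, Zhou and Wang (2026) handle heavy tails by building spatial signs into that statistic.

Equation (2.2) below is a form of the Marchenko–Pastur fixed-point equation. Dereziński et al. (2020) use it to approximate the mean of a random projection. Our problem requires the joint fluctuations of such projections across permutations, and their shift under alternatives. To our knowledge, the Student-score representation, the power formulas and the threshold $4/3$ are new.

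**Organization of the paper.** Section 2 presents the model and the results. Section 3 evaluates the power formulas for specific distributions, and Section 4 concludes. All proofs are in the Appendix.

## 2 Power of the robust permutation test

### 2.1 Model setup

We test $H_0:\theta=\theta_0$ in
$$
y=Y\theta+\iota\gamma+u,\qquad Y=W\Gamma+\iota\Psi+V,
$$
where $W$ is an $n\times k$ matrix of instruments and $\iota$ is the vector of ones. As in the many-instrument section of Tuvaandorj (2024), the intercept is the only included regressor. The two PAR tests of that paper then coincide.

Let $P_X$ be the projection on the columns of $X$, and put $M_\iota=I-P_\iota$, $Z=M_\iota W$ and $\tilde u=M_\iota(y-Y\theta_0)$. For a permutation $\pi$, write $\tilde u_\pi=(\tilde u_{\pi(i)})_{i\le n}$ and
$$
\mathrm{PAR}^\pi=\tilde u_\pi'Z\Big(\sum_{i=1}^nZ_iZ_i'\tilde u_{\pi(i)}^2\Big)^{-1}Z'\tilde u_\pi. \tag{2.1}
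$$
The statistic is set to zero if the matrix is singular. The identity permutation gives the observed statistic $\mathrm{AR}$.

Let $\phi_n$ be the level-$\alpha$ randomization test based on the identity and $N-1$ independent uniform permutations. Throughout, $N\to\infty$ with $n$, $\Phi$ is the standard normal distribution function, and $z=\Phi^{-1}(1-\alpha)$. The distance from the null is measured by
$$
\lambda_n=n(\theta-\theta_0)^2\,\Gamma'\operatorname{Var}(W_i)\Gamma .
$$

### 2.2 Main results

Define
$$
h(x)=\frac{x^2}{1+x^2},\qquad \psi_c(x)=\frac{x-c}{1+x^2},\qquad \psi=\psi_0 .
$$
Suppose that $k<n$ and no residual is zero. Let $\hat s>0$ be the unique solution of
$$
\sum_{i=1}^n h(\hat s\tilde u_i)=k, \tag{2.2}
$$
and put
$$
x_i=\hat s\tilde u_i,\qquad R=\operatorname{diag}\{1-h(x_i)\},\qquad \hat c=\frac{\sum_i\psi(x_i)}{n-k},\qquad a_i=\psi_{\hat c}(x_i).
$$
The scores $a_i$ sum to zero. Equation (2.2) is the likelihood equation for the scale of a Student distribution with $n/k-1$ degrees of freedom. The function $\psi$ is proportional to the location score of that distribution.

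**Proposition 2.1 (Student-score representation).** *If $Z$ has full column rank, then $P_Z-R$ is invertible and*
$$
\mathrm{AR}=k-(n-k)\hat c^2+a'(P_Z-R)^{-1}a .
$$
*The same formula gives $\mathrm{PAR}^\pi$, with the entries of $a$ and of the diagonal of $R$ permuted by $\pi$.*

Only the last term varies with $\pi$. It depends on the residuals through bounded functions, and it gives little weight to residuals much larger than $1/\hat s$. The asymptotic results use the following conditions.

**Assumption 1.**

(a) The vectors $(W_i',u_i,V_i)$ are i.i.d., and $W_i$ is independent of $(u_i,V_i)$.

(b) The variable $v_i=u_i+(\theta-\theta_0)V_i$ has a continuous distribution $F$ that does not depend on $n$. The sample mean $\bar v$ converges in distribution to a finite random variable $\mu$.

(c) $\lambda_n=o(n)$.

**Assumption 2.** After an invertible affine transformation, $W_i=(w_i',g_i')'$, where:

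(a) $w_i\in\mathbb R^d$ has a fixed distribution with mean zero, identity covariance and finite fourth moments;

(b) $g_i\sim N(0,I_{k-d})$ is independent of $w_i$ and has first-stage coefficient zero.

Assumption 1(b) fixes $F$, as happens when $\theta$ is fixed and $\Gamma$ drifts to zero. Its last part holds with $\mu=\mathrm Ev$ whenever the mean exists. It also holds for Cauchy errors, with $\mu\sim F$.

Assumption 2 covers two cases. One is jointly Gaussian instruments with any nonsingular covariance matrix and any $\Gamma$, dense or sparse: rotate them and take $d=1$. The other is a fixed set of non-Gaussian instruments to which the analyst appends Gaussian noise.

For $\tau\in(0,1)$ and $\mu\in\mathbb R$, let $v\sim F$ and $X=s(v-\mu)$. Choose $s>0$ so that $\mathrm Eh(X)=\tau$, and let $c=\mathrm E\psi(X)/(1-\tau)$. Define
$$
e(\tau,\mu)=\frac{s^2\{\mathrm E\psi_c'(X)\}^2}{\mathrm E\psi_c(X)^2}\left\{\frac{\mathrm E\psi(X)^2}{\tau}\right\}^{1/2}. \tag{2.3}
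$$
The first factor is the usual efficacy of an M-test with score $\psi_c(s(\cdot-\mu))$. The second is at most $\sqrt{1-\tau}$, because $\psi^2=h(1-h)$.

**Theorem 2.2 (Power with proportionally many instruments).** *Let Assumptions 1 and 2 hold, with $k/n\to\tau\in(0,1)$ and $\lambda_n/\sqrt{2k}\to\ell$. If $\ell<\infty$, then*
$$
\mathrm E\phi_n\to \mathrm E\,\Phi\{\ell\,e(\tau,\mu)-z\}.
$$
*If $\ell=\infty$ and $e(\tau,\mu)>0$ almost surely, then $\mathrm E\phi_n\to1$.*

The outer expectation is over $\mu$ and is needed only when $F$ has no mean. With fewer instruments, the power depends on $F$ only through its variance or its tails.

**Assumption 3.** One of the following holds.

(a) $\operatorname{Var}(v)<\infty$. We then put $\nu=2$ and $\kappa=\operatorname{Var}(v)$.

(b) $\Pr(|v|>t)\sim\kappa_0t^{-\nu}$ as $t\to\infty$, with $\kappa_0>0$ and $\nu\in[1,2)$. We then put $\kappa=\kappa_0(\pi\nu/2)/\sin(\pi\nu/2)$.

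**Theorem 2.3 (Detection boundary).** *Let Assumptions 1–3 hold, and define*
$$
\Delta_n=\frac{\lambda_n}{\sqrt\nu\,\kappa^{2/\nu}\;n^{2/\nu-1}\,k^{3/2-2/\nu}} .
$$

*(a) If $k\to\infty$ and $k/n\to0$, then $\mathrm E\phi_n=\Phi(\Delta_n-z)+o(1)$.*

*(b) Suppose that $k$ is fixed, $\nu<2$ and $w_i$ has a Lebesgue density. Then $\mathrm E\phi_n\to\alpha$ if $\Delta_n\to0$, and $\mathrm E\phi_n\to1$ if $\Delta_n\to\infty$.*

For finite variance, $\Delta_n=\lambda_n/(\operatorname{Var}(v)\sqrt{2k})$, so irrelevant instruments only hurt. For $\nu<2$ there are two opposing effects. The degrees of freedom cost a factor $\sqrt k$. But studentization neutralizes roughly the $k$ largest residuals, which lowers the effective error variance from order $n^{2/\nu-1}$ to order $(n/k)^{2/\nu-1}$. The second effect wins when $2/\nu-1>1/2$.

**Corollary 2.4 (Irrelevant instruments).** *Let Assumptions 1, 2(a) and 3(b) hold for $d$ original instruments $w_i$ with a Lebesgue density. Let $\phi_n^{(k)}$ be the PAR test after $k-d$ independent standard normal instruments have been appended.*

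*(a) Suppose that $\nu<4/3$, $\lambda_n/n^{1/2}\to\infty$ and $\lambda_n/n^{2/\nu-1}\to0$. Then $\mathrm E\phi_n^{(d)}\to\alpha$, whereas $\mathrm E\phi_n^{(k)}\to1$ for a suitable sequence $k$. If $F$ is Cauchy, one may take $k=\lfloor\tau n\rfloor$ for any $\tau\in(0,1)$.*

*(b) Suppose that $\nu>4/3$ and $\lambda_n=O(n^{2/\nu-1})$. Then $\mathrm E\phi_n^{(k)}\to\alpha$ whenever $k\to\infty$ and $\limsup k/n<1$.*

All the tests in the corollary are exact. For example, take one instrument, Cauchy errors and a fixed $\theta\ne\theta_0$. The PAR test has trivial limiting power along every sequence $\Gamma_n\to0$, however slow. After $n/2$ columns of noise are added, its power tends to one along every such sequence with $n^{1/4}|\Gamma_n|\to\infty$.

### 2.3 Comparison with rank-based and homoskedastic tests

Consider permutation tests based on $f'P_Zf$, where $f$ is a unit vector orthogonal to $\iota$. Taking $f\propto\tilde u$ gives the homoskedastic AR test. Taking $f$ proportional to the centered ranks of $\tilde u$ gives the Wilcoxon test of Andrews and Marmer (2008).

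**Proposition 2.5 (Benchmarks).** *Let Assumptions 1 and 2 hold, with $k\to\infty$, $k/n\to\tau\in[0,1)$ and $\lambda_n/\sqrt{2k}\to\ell<\infty$. The limiting power of these tests is $\Phi(\ell\sqrt{1-\tau}\,e_0-z)$, where:*

*(a) for the homoskedastic test, $e_0=1/\operatorname{Var}(v)$, read as zero if the variance is infinite;*

*(b) for the Wilcoxon test, $e_0=12(\int p^2)^2$, provided that $F$ has a square-integrable density $p$.*

Under Assumption 3(b), the Wilcoxon test thus has a better rate than the PAR test with the same instruments when $k\to\infty$ and $k=o(n)$. When $k$ is proportional to $n$ and $e(\tau,\mu)>0$, the rates agree and the constants decide.

## 3 Numerical illustrations

The numbers in this section are evaluations of the limiting formulas, not simulation results.

### 3.1 Heavy tails

Let $v$ be Student with $r>1$ degrees of freedom, and let $\tau=1/(r+1)$. The variable $v^2/(r+v^2)$ is $\mathrm{Beta}(1/2,r/2)$, with mean $\tau$. Hence $s=r^{-1/2}$, $c=0$, and $\psi(sv)$ is proportional to the efficient score.

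The first factor in (2.3) is therefore the Fisher information $J=(r+1)/(r+3)$. Also $\mathrm E\psi(X)^2=r/\{(r+1)(r+3)\}$, so
$$
\frac{e(\tau,0)}{J\sqrt{1-\tau}}=\sqrt{\frac{r+1}{r+3}} .
$$
Table 1 compares this ratio with $e_0/J$. For the Wilcoxon test we use $\int p^2=\mathrm B(\tfrac12,r+\tfrac12)/\{\sqrt r\,\mathrm B(\tfrac12,\tfrac r2)^2\}$, where $\mathrm B$ is the beta function.

**Table 1.** Noncentrality divided by $\ell J\sqrt{1-\tau}$ for Student errors, with $\tau=1/(r+1)$.

| $r$ | $\tau$ | PAR | Wilcoxon | Homoskedastic AR |
|---|---|---|---|---|
| 1.1 | 0.476 | 0.716 | 0.651 | 0 |
| 1.25 | 0.444 | 0.728 | 0.705 | 0 |
| 2 | 0.333 | 0.775 | 0.867 | 0 |
| 3 | 0.250 | 0.816 | 0.950 | 0.500 |
| 5 | 0.167 | 0.866 | 0.993 | 0.800 |

As $r\downarrow1$, the PAR and Wilcoxon entries tend to $1/\sqrt2$ and $6/\pi^2$. So the Wilcoxon test does not dominate the PAR test under heavy tails. The last two rows show that the heteroskedasticity-robust statistic can also beat the homoskedastic one when the errors are homoskedastic.

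### 3.2 Light tails

The same mechanism has a cost. For $v\sim N(0,1)$, Gaussian integration by parts gives $s\mathrm E\psi'(X)=\tau/s$ and $\mathrm E\psi(X)^2=(1-\tau-\tau/s^2)/2$. The efficiency of the PAR test relative to the homoskedastic test is $0.83$ at $\tau\approx0.157$ ($s=1/2$). It is $0.63$ at $\tau\approx0.344$ ($s=1$).

The efficiency can even vanish. Let $F$ be symmetric, with bounded support that excludes a neighborhood of zero. Then $\mathrm E\psi'(sv)$ is positive for small $s$ and negative for large $s$, so $e(\tau,0)=0$ at some $\tau\in(0,1)$. At that ratio the PAR test has limiting power $\alpha$ for every finite $\ell$, while the power of the homoskedastic test approaches one as $\ell$ grows.

## 4 Conclusion

With many instruments, the PAR test behaves as a redescending M-test whose tuning constant is fixed by $k/n$. This makes it resistant to heavy tails in power as well as in size, at some cost under light tails.

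We do not recommend adding noise instruments in practice. If independence is credible, a rank test on the original instruments has a better rate. If only orthogonality is credible, our results give no size guarantee. The practical point is that changing the number of instruments also changes the score that the test applies to the residuals.

Proposition 2.1 holds for arbitrary instruments, but the asymptotic results use Assumption 2. We have not treated a growing number of non-Gaussian instruments, additional covariates, or tail indices below one.

## Appendix: Proofs

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\tau_n=k/n$. We use these standard facts.

**(F1)** Let $G$ be a standard Gaussian matrix, $\zeta$ and $\tilde\zeta$ independent standard Gaussian vectors, and $\mathcal B$ and $\mathcal Y$ compact sets. Then
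$$
\Pr\Big(\min_{b\in\mathcal B}\max_{y\in\mathcal Y}y'Gb<t\Big)\le2\Pr\Big(\min_{b\in\mathcal B}\max_{y\in\mathcal Y}\{|b|\zeta'y+|y|\tilde\zeta'b\}\le t\Big).
$$
This is Gordon's inequality, in the form of Thrampoulidis, Oymak and Hassibi (2015).

**(F2)** A standard Gaussian $l\times m$ matrix with $l\le m$ has smallest singular value at least $\sqrt m-\sqrt l-t$, with probability at least $1-e^{-t^2/2}$. If $G$ is standard Gaussian with $m$ columns, then $\|MG\|\le\|M\|_F+\|M\|(\sqrt m+t)$ with at least the same probability. See Davidson and Szarek (2001) and Vershynin (2018).

**(F3)** If $g$ is standard Gaussian, the $L^p$ norm of $g'Mg-\operatorname{tr}M$ is at most $C_p\|M\|_F$. For Lipschitz $f$, $\operatorname{Var}f(g)\le\mathrm E|\nabla f(g)|^2$.

**(F4)** Let $\varepsilon$ have independent Rademacher entries, and let $M_n$ be symmetric with zero diagonal. If $\|M_n\|/\|M_n\|_F\to0$, then $\varepsilon'M_n\varepsilon/(\sqrt2\|M_n\|_F)\Rightarrow N(0,1)$ (de Jong, 1987).

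**(F5)** For uniform $\pi$, $\operatorname{Var}\sum_ib_if_{\pi(i)}=|M_\iota b|^2|M_\iota f|^2/(n-1)$. Suppose that a statistic, evaluated at two independent uniform permutations, converges jointly to two independent standard normals. Then its permutation critical value tends to $z$ in probability (Hoeffding, 1952; Lehmann and Romano, 2005, Section 15.2).

### A.1 Proof of Proposition 2.1

Put $D=\operatorname{diag}(x)$ and $H=I-R$, so that $R^{-1}=I+D^2$ and $D^2R=H$. For any $G$ of full column rank, let
$$
S=G'D^2G,\qquad K=GS^{-1}G',\qquad B=R^{-1}GS^{-1}.
$$
Since $P_GK=K$ and $P_GD^2K=P_G$, direct multiplication gives
$$
A:=(P_G-R)^{-1}=R^{-1}KR^{-1}-R^{-1},\qquad\text{that is,}\qquad K=R+RAR. \tag{A.1}
$$
In the same way,
$$
AG(G'G)^{-1}=B,\qquad (I-P_G)A=HA-I. \tag{A.2}
$$

Take $G=Z$. Then $\mathrm{AR}=x'Kx=k+(Rx)'A(Rx)$, and $Rx=a+\hat cR\iota$. Because $P_Z\iota=0$, we have $AR\iota=-\iota$. The formula follows from $\iota'a=0$ and $\iota'R\iota=n-k$. Finally, $\hat s$ and $\hat c$ are invariant under permutations. ∎

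### A.2 The Gaussian block

In this subsection $x$ is deterministic with nonzero entries, $h_i=h(x_i)$, and
$$
\sum_ih_i=k\to\infty,\qquad \sum_ih_i(1-h_i)\ge c_0k \tag{A.3}
$$
for a fixed $c_0>0$. By Jensen's inequality, $1-\tau_n\ge c_0$.

The matrix $G$ is $n\times m$ standard Gaussian, with $m=k-d$ and rows $g_i'$. The matrices $S,K,A,B$ are those of Section A.1. Constants are uniform over $x$ and over row indices, and $k$ is taken large enough.

Let $\omega_i=h_i+\tau_n$ and $\Omega=\operatorname{diag}(\omega_i)$, so that $\omega_i\le2$ and $\sum_i\omega_i=2k$. Let $L=\{i:1-h_i\le c_0/4\}$ index the large entries of $x$. Since $\sum_ih_i^2\le(1-c_0)k$, we have $|L|\le(1-c_0/2)k$. For $i\notin L$, we have $x_i^2\le C\omega_i$ and $(1-h_i)^{-1}\le C$.

Writing $G_L$ for the rows of $G$ in $L$, define the event
$$
\mathcal E(\eta)=\{G'HG\succeq\eta kI,\quad G_LG_L'\succeq\eta kI,\quad G'\Omega G\preceq(k/\eta)I\}.
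$$

**Lemma A.1.** *There is $\eta>0$ such that $\Pr\{\mathcal E(4\eta)^c\}\le Ce^{-k/C}$. On $\mathcal E=\mathcal E(\eta)$,*
$$
\|\Omega^{1/2}A\Omega^{1/2}\|\le C,\qquad \|\Omega^{1/2}B\|\le Ck^{-1/2}, \tag{A.4}
$$
$$
A_{ij}^2\le C(1+|g_i|^2/k)(1+|g_j|^2/k). \tag{A.5}
$$
*The same holds for the sample with any one or two rows deleted.*

*Proof.* The second and third conditions in $\mathcal E(4\eta)$ follow from (F2). For the first, apply (F1) with $\mathcal B$ the unit sphere and $\mathcal Y$ the image of the unit ball under $H^{1/2}$. The choice $y=H\zeta/|H^{1/2}\zeta|$ bounds the auxiliary min–max from below by
$$
\frac{\sum_ih_i\zeta_i^2-|\tilde\zeta|(\sum_ih_i^2\zeta_i^2)^{1/2}}{(\sum_ih_i\zeta_i^2)^{1/2}} .
$$
By Bernstein's inequality and $\sum_ih_i^2\le(1-c_0)k$, this exceeds $\sqrt k/C$ with probability at least $1-Ce^{-k/C}$. Deleting two rows changes $\sum_ih_i$ by at most 2 and does not affect the argument.

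Now work on $\mathcal E$. We have $S\succeq G'HG\succeq\eta kI$, and $|G'f|\le C\sqrt k\,|\Omega^{-1/2}f|$ for every $f$.

Fix $y$ with $|\Omega^{-1/2}y|\le1$. Put $b=B'y$ and $b_0=G_L'(G_LG_L')^{-1}y_L$, with $b_0=0$ if $L$ is empty. Then $|b_0|\le Ck^{-1/2}$, and $y-Gb_0$ vanishes on $L$. Hence
$$
|S(b-b_0)|=|G'y+G'D^2(y-Gb_0)|\le C\sqrt k\,\{1+|\Omega^{1/2}(y-Gb_0)|\}\le C\sqrt k .
$$
This gives $|b|\le Ck^{-1/2}$, which is the bound on $B$.

Next let $r=Gb-y$ and $f=D^2r$. Then $Ay=r+f$, $|\Omega^{1/2}r|\le C$ and $G'f=G'y$. The coordinates of $\Omega^{-1/2}f$ outside $L$ have norm at most $C$. Therefore
$$
|G_L'f_L|=|G'y-G_{L^c}'f_{L^c}|\le C\sqrt k,
$$
and so $|f_L|\le C$. This proves $|\Omega^{1/2}Ay|\le C$.

For (A.5), use (A.4) when $i,j\in L$. Use $A_{ji}=(Bg_i)_j/(1-h_i)$ when $j\in L$ and $i\notin L$. Use (A.1) and $\|S^{-1}\|\le C/k$ when $i,j\notin L$. ∎

Call an event *rare* if its probability is $O(k^{-p})$ for every $p$. By (A.5) and the Cauchy–Schwarz inequality, rare events may be discarded in the moment bounds below.

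**Lemma A.2.** *For all $i$ and $j$, $\mathrm E[1_{\mathcal E}A_{ij}^2]\le C/k$. For deterministic vectors $y$ and $\tilde y$,*
$$
y'A\tilde y=O_p(|y||\tilde y|/\sqrt k).
$$

*Proof.* Let $S_i$ and $S_{ij}$ be $S$ with the indicated rows deleted. Put $q_i=g_i'S_i^{-1}g_i$, $q_{j,i}=g_j'S_{ij}^{-1}g_j$ and $t=\operatorname{tr}S^{-1}$. The Sherman–Morrison formula gives
$$
A_{ii}=\rho_i(q_i-1),\qquad A_{ij}=\rho_i\rho_{j,i}\,g_i'S_{ij}^{-1}g_j\quad(i\ne j), \tag{A.6}
$$
where $\rho_i=(1-h_i+h_iq_i)^{-1}$ and $\rho_{j,i}=(1-h_j+h_jq_{j,i})^{-1}$.

On $\mathcal E$ we have $1/C\le t\le C$. For the lower bound, note that $b'Sb\le Ck|b|^2$ on the kernel of $G_L$, which has dimension at least $c_0k/4$.

Outside a rare event that is independent of the deleted rows, $\|S_i^{-1}\|$ and $\|S_{ij}^{-1}\|$ are at most $C/k$. The traces of these inverses then differ from $t$ by at most $C/k$, because the differences from $S^{-1}$ have rank at most two. By (F3), $q_i-t$ and $q_{j,i}-t$ are then $O(k^{-1/2})$ in every $L^p$. So on $\mathcal E$, outside a rare event, $q_i$ and $q_{j,i}$ lie in $[1/C,C]$, and $\rho_i$ and $\rho_{j,i}$ are bounded. The off-diagonal bound follows from (A.6), since $\operatorname{tr}S_{ij}^{-2}\le C/k$.

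For the diagonal, write $A_{ii}=f_i(q_i)$ with $f_i(q)=(q-1)/(1-h_i+h_iq)$. On $[1/C,C]$, the derivative of $f_i$ is bounded above and below by positive constants. Hence $A_{ii}=f_i(t)+\epsilon_i$ with $\mathrm E[1_{\mathcal E}\epsilon_i^2]\le C/k$.

The projection $DKD$ has trace $m$. By (A.1), this says
$$
\sum_ih_i(1-h_i)A_{ii}=-d .
$$
All the $f_i(t)$ have the sign of $t-1$. Thus (A.3) gives $k|t-1|\le C(d+\sum_ih_i|\epsilon_i|)$ on $\mathcal E$. It follows that $\mathrm E[1_{\mathcal E}(t-1)^2]\le C/k$, which proves the diagonal bound.

Finally, multiply the rows of $G$ by independent signs $\varepsilon_i$. This preserves the law of $G$ and the event $\mathcal E$, and it replaces $A_{ij}$ by $\varepsilon_i\varepsilon_jA_{ij}$. The off-diagonal part of $y'A\tilde y$ therefore has second moment at most $C|y|^2|\tilde y|^2/k$ on $\mathcal E$. Minkowski's inequality gives the same bound for the diagonal part. ∎

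**Lemma A.3.** *Let $a$ be deterministic with $a_i^2\le C\omega_i$ and $|a|^2\ge c_0k$. Put*
$$
\sigma_n^2=\frac{2|a|^4}{\sum_ih_i(1-h_i)} .
$$
*There is a constant $m_n$, invariant under joint permutations of $(x,a)$, such that $(a'Aa-m_n)/\sigma_n\Rightarrow N(0,1)$.*

*Let $(x^\circ,a^\circ)$ be a joint permutation of $(x,a)$ with $a'a^\circ=o(k)$, and let $A^\circ$ be formed from $x^\circ$ and the same $G$. Then the two standardized quadratic forms are asymptotically independent.*

*Proof.* Note that $\sigma_n^2\asymp k$.

*Step 1: the diagonal.* Let $\Lambda=\operatorname{diag}(a_i^2)$ and $f(G)=\operatorname{tr}(\Lambda A)$. We have $dA=-A\,dP_G\,A$, where $dP_G$ is $(I-P_G)\,dG\,(G'G)^{-1}G'$ plus its transpose. By (A.2),
$$
\nabla f=-2(HA-I)\Lambda B .
$$
On $\mathcal E$, (A.4) gives $\|\nabla f\|_F\le C$, and (A.5) gives $|f|\le Ck$.

Let $\chi=\{1-\operatorname{dist}(G,\mathcal E(4\eta))\}_+$, with distance in Frobenius norm. Singular values are Lipschitz, so $\chi$ is supported in the interior of $\mathcal E$. By (F3),
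$$
\operatorname{Var}(\chi f)\le C+Ck^2e^{-k/C}.
$$
Hence $f=m_n+O_p(1)$ with $m_n=\mathrm E[\chi f]$. This constant is invariant under permutations because the rows of $G$ are exchangeable.

*Step 2: variances and covariances.* For deterministic $p,\tilde p$ with $|p_i|,|\tilde p_i|\le C(\omega_i\omega_i^\circ)^{1/2}$, define
$$
U(\tilde p,p)=\sum_{i\ne j}\tilde p_ip_jA_{ij}A^\circ_{ij},\qquad \mathcal L(p)=\operatorname{tr}\{B'\operatorname{diag}(p)B^\circ\}.
$$
By (A.4), $|\mathcal L(p)|\le C$ on $\mathcal E\cap\mathcal E^\circ$. We claim that
$$
U(\tilde p,p)=\mathcal L(p)\sum_i\tilde p_i+O_p(\sqrt k). \tag{A.7}
$$

Let $B_{(i)}$ be $B$ computed with row $i$ of $G$ set to zero. For $j\ne i$, $A_{ji}=\rho_i(B_{(i)}g_i)_j$. Thus
$$
\sum_{j\ne i}p_jA_{ij}A^\circ_{ij}=\rho_i\rho_i^\circ\,g_i'M_ig_i,\qquad M_i=B_{(i)}'\operatorname{diag}(p)B_{(i)}^\circ .
$$
The matrix $M_i$ is independent of $g_i$, and $\|M_i\|\le C/k$ outside a rare event. It differs from $B'\operatorname{diag}(p)B^\circ$ by a matrix of rank at most four, so $|\operatorname{tr}M_i-\mathcal L(p)|\le C/k$ on $\mathcal E\cap\mathcal E^\circ$. Also $\rho_i-1=-h_iA_{ii}$.

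By (F3) and Lemma A.2, the displayed sum equals $\mathcal L(p)$ up to an error whose $L^1$ norm on $\mathcal E\cap\mathcal E^\circ$ is $O(k^{-1/2})$. Since $\sum_i|\tilde p_i|\le Ck$, (A.7) follows.

Taking $p_i=\tilde p_i=a_ia_i^\circ$ in (A.7) gives
$$
\sum_{i\ne j}a_ia_jA_{ij}\,a_i^\circ a_j^\circ A_{ij}^\circ=o_p(k). \tag{A.8}
$$

Next use (A.7) with $x^\circ=x$, $p_i=a_i^2$ and $p_i^*=h_i(1-h_i)$. The matrix $DKD=H+DRARD$ is idempotent. Its $i$th diagonal equation, divided by $p_i^*$, reads
$$
\sum_{j\ne i}p_j^*A_{ij}^2=\{1+(1-h_i)A_{ii}\}(1-h_iA_{ii}).
$$
By Lemma A.2, $U(p,p^*)=|a|^2+O_p(\sqrt k)$. But $U(p,p^*)=U(p^*,p)$, so (A.7) yields $\mathcal L(p)=|a|^2/\sum_ip_i^*+O_p(k^{-1/2})$. One more application of (A.7) gives
$$
\sum_{i\ne j}a_i^2a_j^2A_{ij}^2=\sigma_n^2/2+O_p(\sqrt k). \tag{A.9}
$$

*Step 3: normality.* Multiply the rows of $G$ by independent signs. A linear combination, with coefficients $(t_1,t_2)$, of the off-diagonal parts of $a'Aa$ and $a^{\circ\prime}A^\circ a^\circ$ becomes $\varepsilon'M\varepsilon$. Here $\|M\|=O_p(1)$ by (A.4). By (A.8) and (A.9),
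$$
2\|M\|_F^2=(t_1^2+t_2^2)\sigma_n^2+o_p(k).
$$
Apply (F4) conditionally on $G$, then the Cramér–Wold device. The first assertion is the case $t_2=0$, which does not need (A.8). ∎

The next lemma restores the intercept and the non-Gaussian instruments. Let $c=\sum_i\psi(x_i)/(n-k)$ and $a=R(x-c\iota)$. By the Cauchy–Schwarz inequality,
$$
c^2\le\frac{\tau_n}{(1-\tau_n)^2},\qquad a_i^2\le C\omega_i,\qquad |a|^2\le C\sum_ih_i(1-h_i), \tag{A.10}
$$
where $C$ depends only on a lower bound for $1-\tau_n$.

**Lemma A.4.** *Let $\tilde w$ be a deterministic $n\times d$ matrix with $\iota'\tilde w=0$ and*
$$
\tilde w'H\tilde w/k\to I_d,\qquad \tilde w'H\iota/k\to0. \tag{A.11}
$$
*For $Z=[\tilde w,M_\iota G]$,*
$$
x'Z(Z'D^2Z)^{-1}Z'x=k-(n-k)c^2+a'Aa+\{1+o_p(1)\}\frac{|\tilde w'a|^2}{k}+O_p\Big(1+\frac{|\tilde w'a|}{\sqrt k}\Big).
$$

*Proof.* The left side is the maximum of $2f'x-f'D^2f$ over $f=Gb+y$ with $y=t_2\iota+\tilde wt_3$, subject to $\iota'f=0$. It is therefore the stationary value of the Lagrangian $2f'(x-\delta\iota)-f'D^2f$.

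Eliminate $b$ and use $K=R+RAR$. The Lagrangian becomes
$$
(x-\delta\iota)'R(x-\delta\iota)+2y'R(x-\delta\iota)-y'Hy+r'Ar,\qquad r=R(x-\delta\iota)-Hy .
$$
Write $\delta=c+\tau_nt_1$, $t=(t_1,t_2,t_3')'$ and $T=[\tau_nR\iota,\,H\iota,\,H\tilde w]$, so that $r=a-Tt$. The columns of $T$ and the vector $a$ have squared norm $O(k)$. By Lemma A.2, $T'AT$ and $T'Aa$ are $O_p(\sqrt k)$.

Using $\iota'a=0$ and $\tilde w'R\iota=-\tilde w'H\iota$, the Lagrangian equals
$$
k-(n-k)c^2+a'Aa+2t'l+k\,t'Qt,
$$
where
$$
l=\begin{pmatrix}0\\0\\\tilde w'a\end{pmatrix}+O_p(\sqrt k),\qquad
Q=\begin{pmatrix}\tau_n(1-\tau_n)&-(1-\tau_n)&0\\-(1-\tau_n)&-1&0\\0&0&-I_d\end{pmatrix}+o_p(1).
$$
The upper $2\times2$ block of the leading matrix has determinant $-(1-\tau_n)$, so $Q^{-1}=O_p(1)$. The stationary value of the last two terms is $-l'Q^{-1}l/k$, which gives the result. ∎

### A.3 Proofs of Theorem 2.2 and Theorem 2.3(a)

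The statistic is invariant under invertible affine transformations of $W_i$. We may therefore take $Z=[\tilde w,M_\iota G]$ with $\tilde w=M_\iota w$, and
$$
\tilde u_i=v_i-\bar v+\tilde w_i'\beta,\qquad n|\beta|^2=\lambda_n,\qquad \beta\to0 .
$$
The quantities $x,H,a,\hat c$ are functions of $(v,w)$, which is independent of $G$.

**Step 1: reduction to a noncentrality parameter.** Suppose that
$$
k/|a|^2=O_p(1),\quad\text{and (A.11) holds in probability}. \tag{A.12}
$$
By (A.10), for small $c_0$ the conditions of Lemma A.3 hold on an event of probability arbitrarily close to one. The lemmas hold along every deterministic sequence satisfying their conditions, so they apply conditionally on $(v,w)$ and the permutations. Define
$$
T^\pi=\{\mathrm{PAR}^\pi-k+(n-k)\hat c^2-m_n\}/\sigma_n .
$$
The centering and scaling do not depend on $\pi$.

For independent uniform $\pi$ and $\pi'$, (F5) gives
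$$
\tilde w'a_\pi=O_p(\sqrt k),\qquad a_\pi'a_{\pi'}=O_p(k/\sqrt n).
$$
Together with $\sum_i|\tilde w_i|^4=O_p(n)$ and $\sum_ih_i^2\le k$, it also gives (A.11) for the permuted $H$. By Lemmas A.3 and A.4, $(T^\pi,T^{\pi'})$ converges to two independent standard normals. So the critical value tends to $z$ in probability.

For the identity permutation, the same lemmas give
$$
T^{\rm id}=\xi_n+\hat\Delta\{1+o_p(1)\}+o_p(1),
$$
where $\xi_n$ is asymptotically standard normal given $(v,w)$, and
$$
\hat\Delta=\frac{|\tilde w'a|^2}{k\sigma_n}=\frac{|\tilde w'a|^2\{\sum_i\psi(x_i)^2\}^{1/2}}{\sqrt2\,k\,|a|^2}.
$$
Considering bounded and large values of $\hat\Delta$ separately, we obtain
$$
\mathrm E\phi_n=\mathrm E\,\Phi(\hat\Delta-z)+o(1). \tag{A.13}
$$

**Step 2: sample moments when $\tau_n\to\tau>0$.** The functions $h$ and $\psi$ are bounded and Lipschitz, and $n^{-1}|\tilde w\beta|^2\to0$ in probability. Apply the uniform law of large numbers on compact sets of $(s,\mu)$, recalling that $\bar v=O_p(1)$.

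The map $s\mapsto\mathrm Eh(s(v-\mu))$ is continuous and strictly increasing from 0 to 1. So $\hat s$, $\hat c$, $n^{-1}\sum_i\psi(x_i)^2$ and $n^{-1}|a|^2$ differ by $o_p(1)$ from $s$, $c$, $\mathrm E\psi(X)^2$ and $\mathrm E\psi_c(X)^2$, evaluated at $(\tau,\bar v)$. These are continuous in $\mu$, and all but $c$ are positive. Since $w_i$ is independent of $v_i$, the same argument gives (A.11). Thus (A.12) holds.

**Step 3: sample moments when $\tau_n\to0$.** If $\nu=2$, assume without loss of generality that $\mathrm Ev=0$. As $s\to0$,
$$
\mathrm Eh(sv)\sim\kappa s^\nu,\qquad \mathrm E\psi(sv)^2\sim(\nu/2)\kappa s^\nu,\qquad \mathrm E\psi(sv)=o(s^{\nu/2}). \tag{A.14}
$$
For $\nu=2$ these follow from dominated convergence.

For $\nu<2$ and $f\in\{h,\psi^2\}$, dominated convergence gives
$$
\mathrm Ef(sv)=\int_0^\infty f'(t)\Pr(|v|>t/s)\,dt\sim\kappa_0s^\nu\int_0^\infty f'(t)t^{-\nu}\,dt .
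$$
For $f=h$ the last integral is $\mathrm B(1-\nu/2,1+\nu/2)=\kappa/\kappa_0$. For $f=\psi^2=th'(t)/2$, integration by parts shows that it is $\nu/2$ times as large. The third claim follows from $\mathrm E\min(s|v|,1)=O(s\log(1/s))$.

Define $s_n$ by $\mathrm Eh(s_nv)=\tau_n$, so that $s_n\sim(\tau_n/\kappa)^{1/\nu}$. Then $ns_n^2=O(k)$. Moreover $ns_n^2=o(k)$ if $\nu<2$, while $\bar v\to0$ if $\nu=2$. Since $\beta\to0$ and $w_i$ has four moments, in both cases
$$
s_n^2\sum_i(1+|\tilde w_i|^2)(\tilde u_i-v_i)^2=o_p(k). \tag{A.15}
$$

By (A.14) and Chebyshev's inequality, $k^{-1}\sum_ih(ts_nv_i)\to t^\nu$ in probability for each $t>0$. Because $\sqrt h$ is Lipschitz, (A.15) allows us to replace $v_i$ by $\tilde u_i$. Monotonicity then gives $\hat s/s_n\to1$ in probability.

For $f\in\{\sqrt h,\psi\}$ and $t\in[1/2,2]$, we have $|f(tx)-f(x)|\le C|t-1|\sqrt{h(x)}$. With (A.15), this yields
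$$
\sum_i(1+|\tilde w_i|^2)\{f(x_i)-f(s_nv_i)\}^2=o_p(k).
$$
We may thus replace $x_i$ by $s_nv_i$ in the relevant sums and apply Chebyshev's inequality. This gives (A.11), together with
$$
\sum_i\psi(x_i)^2=\{\nu/2+o_p(1)\}k,\qquad \sum_i\psi(x_i)=o_p(\sqrt{nk}).
$$
The last relation gives $n\hat c^2=o_p(k)$. Hence $|a|^2=\{\nu/2+o_p(1)\}k$, and (A.12) holds.

**Step 4: the signal.** Put $\tilde v_i=v_i-\bar v$. Since $\psi_c=\psi+ch-c$,
$$
\tilde w'a=\sum_i\tilde w_i\{\psi(x_i)+\hat c\,h(x_i)\}.
$$
In both regimes there is a function $s_0$ of $v$ alone such that $\hat s/s_0\to1$ in probability and $\sum_ih(s_0\tilde v_i)=O_p(k)$.

For $f\in\{\psi,h\}$, let $\Xi(t)=\sum_i\tilde w_if(ts_0\tilde v_i)$. We have $f(x)^2+x^2f'(x)^2\le Ch(x)$. So, given $v$, the second moments of $\Xi(t)$ and of its derivative in $t$ are at most $C\sum_ih(s_0\tilde v_i)$ for $t\in[1/2,2]$. Integrating the derivative shows that $\sup_t|\Xi(t)|=O_p(\sqrt k)$. Hence
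$$
\sum_i\tilde w_if(\hat s\tilde v_i)=O_p(\sqrt k).
$$

Next, $f'$ is bounded and Lipschitz, $\hat s=O_p(1)$ and $\beta\to0$. Taylor's theorem gives
$$
\sum_i\tilde w_i\{f(x_i)-f(\hat s\tilde v_i)\}=n\hat s\Big\{n^{-1}\sum_i\tilde w_i\tilde w_i'f'(\hat s\tilde v_i)+o_p(1)\Big\}\beta .
$$
By the uniform law of large numbers,
$$
\tilde w'a=n\hat s\{D_nI_d+o_p(1)\}\beta+O_p(\sqrt k),
$$
where $D_n$ is $\mathrm E\psi_c'(X)$ evaluated at $(\tau,\bar v)$ in Step 2, and $D_n=\psi'(0)=1$ in Step 3.

Substitute into $\hat\Delta$. The remainder $O_p(\sqrt k)$ contributes $O_p(k^{-1/4})(1+n\lambda_n\hat s^2/k^{3/2})$. When $\tau>0$, we obtain
$$
\hat\Delta=\frac{\lambda_n}{\sqrt{2k}}\{e(\tau,\bar v)+o_p(1)\}+o_p(1).
$$
When $\tau_n\to0$, we obtain
$$
\hat\Delta=\frac{n\lambda_ns_n^2}{\sqrt\nu\,k^{3/2}}\{1+o_p(1)\}+o_p(1)=\Delta_n\{1+o_p(1)\}+o_p(1).
$$
Both results now follow from (A.13), the continuity of $e(\tau,\cdot)$, and $\bar v\Rightarrow\mu$. ∎

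### A.4 Proof of Theorem 2.3(b)

Take $W_i$ to have mean zero and identity covariance, and put $\check v_i=n^{-1/\nu}v_i$. Then $|\check v|=O_p(1)$. Each of the $k+1$ largest values of $|\check v_i|$ is bounded away from zero in probability. Define
$$
m^\pi=\sum_iW_i\check v_{\pi(i)},\qquad \Sigma^\pi=\sum_iW_iW_i'\check v_{\pi(i)}^2,\qquad T_0^\pi=m^{\pi\prime}(\Sigma^\pi)^{-1}m^\pi .
$$
Since $W_i$ has a density, $m^\pi$, $\Sigma^\pi$ and $(\Sigma^\pi)^{-1}$ are $O_p(1)$. This remains true if the term with the largest $|\check v_i|$ is removed.

We have $\bar W=O_p(n^{-1/2})$, $\bar v=O_p(1)$ and $n^{1/2-1/\nu}\to0$. Hence, for $\pi$ uniform or equal to the identity,
$$
n^{-2/\nu}\sum_iZ_iZ_i'\tilde u_{\pi(i)}^2=\Sigma^\pi+o_p(1),
$$
$$
n^{-1/\nu}Z'\tilde u_\pi=m^\pi+n^{-1/\nu}\sum_iZ_iZ_{\pi(i)}'\beta+o_p(1).
$$
For uniform $\pi$, the term in $\beta$ is $o_p(1)$ by (F5). So $\mathrm{PAR}^\pi=T_0^\pi+o_p(1)=O_p(1)$. For the identity, the squared norm of that term is $\lambda_nn^{1-2/\nu}\{1+o_p(1)\}$, which is of order $\Delta_n$. If $\Delta_n\to\infty$, then $\mathrm{AR}\to\infty$ in probability and the power tends to one.

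If $\Delta_n\to0$, then $\mathrm{AR}=T_0^{\rm id}+o_p(1)$. We claim that, for uniform $\pi$,
$$
\lim_{\epsilon\downarrow0}\limsup_n\Pr(|T_0^{\rm id}-T_0^\pi|\le\epsilon)=0. \tag{A.16}
$$
Let $j$ index the largest $|v_i|$. In $T_0^\pi$, the vector $W_j$ multiplies $\check v_{\pi(j)}=o_p(1)$. Up to $o_p(1)$, therefore, $T_0^\pi$ does not depend on $W_j$.

On the other hand, let $m$ and $\Sigma$ be the sums for the identity without the $j$th term, and let $g=W_j\check v_j$. Then
$$
T_0^{\rm id}=m'\Sigma^{-1}m+1-\frac{(1-g'\Sigma^{-1}m)^2}{1+g'\Sigma^{-1}g}.
$$
This is a nonconstant rational function of $W_j$, so its level sets have probability zero. The probability of an $\epsilon$-band around a level tends to zero with $\epsilon$, uniformly over compact sets of levels and of $(m,\Sigma,\check v_j)$ with $\Sigma\succ0$ and $\check v_j\ne0$. Tightness gives (A.16).

By (A.16), the permutation $p$-values of $\mathrm{AR}$ and $T_0^{\rm id}$ differ by $o_p(1)$, and the fraction of ties tends to zero. The $p$-value of $T_0^{\rm id}$ is asymptotically uniform, because $W$ is independent of $v$. Hence $\mathrm E\phi_n\to\alpha$. ∎

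### A.5 Proof of Corollary 2.4

(a) Theorem 2.3(b) gives $\mathrm E\phi_n^{(d)}\to\alpha$. For growing $k$, $\Delta_n$ is a constant multiple of $\lambda_nn^{-1/2}\tau_n^{2/\nu-3/2}$. This diverges if $\tau_n\to0$ slowly enough, and Theorem 2.3(a) applies.

For Cauchy errors it remains to show that $e(\tau,\mu)>0$. The variable $X$ is Cauchy, so the expectation of a bounded analytic function on the upper half-plane is its value at a fixed point. With $\mathrm i=\sqrt{-1}$, this gives
$$
\mathrm E(X+\mathrm i)^{-2}=\{\mathrm E(X+\mathrm i)^{-1}\}^2=(1-\tau)^2(c-\mathrm i)^2 .
$$
Since $\psi_c(x)=\operatorname{Re}\{(1-\mathrm ic)/(x+\mathrm i)\}$, we get $\mathrm E\psi_c'(X)=(1-\tau)^2(1+c^2)>0$. Theorem 2.2 applies with $\ell=\infty$.

(b) Pass to a subsequence along which $\tau_n$ converges. If the limit is zero, then $\Delta_n=O(k^{2/\nu-3/2})\to0$. If it is positive, then $\lambda_n/\sqrt k\to0$. Apply Theorem 2.3(a) or Theorem 2.2, respectively. ∎

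### A.6 Proof of Proposition 2.5

Given $(v,w)$, we have $P_Z=P_{\tilde w}+\Pi$. Here $\Pi$ is a uniformly distributed projection of rank $m=k-d$ in the orthogonal complement of $(\iota,\tilde w)$, which has dimension $n_1=n-1-d$. With $\tau_1=m/n_1$ and $f^\perp=f-P_{\tilde w}f$,
$$
f'P_Zf-\tau_1=(1-\tau_1)|P_{\tilde w}f|^2+f^{\perp\prime}(\Pi-\tau_1I)f^\perp .
$$

The compression of $\Pi$ to a fixed plane has the law of $(Y_1+Y_2)^{-1/2}Y_1(Y_1+Y_2)^{-1/2}$. The matrices $Y_1$ and $Y_2$ are independent $2\times2$ Wishart, with $m$ and $n_1-m$ degrees of freedom. Apply the central limit theorem to $Y_1-\tau_1(Y_1+Y_2)$. It shows that the compression of $n(\Pi-\tau_1I)/\sqrt{2k(1-\tau)}$ has asymptotically independent standard normal diagonal entries and a tight off-diagonal entry.

By (F5), $n|P_{\tilde w}f_\pi|^2=O_p(1)$ and $f_\pi'f_{\pi'}=o_p(1)$. So the standardized critical value tends to $z$, and the noncentrality of the observed statistic is $\sqrt{1-\tau}\,n|P_{\tilde w}f|^2/\sqrt{2k}$. It suffices to show that
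$$
n|P_{\tilde w}f|^2=\lambda_n\{e_0+o_p(1)\}+O_p(1+\sqrt{\lambda_n}).
$$

For the homoskedastic test, this follows from $\tilde w'\tilde u=\tilde w'\tilde w\beta+O_p(|\tilde v|)$, $|\tilde u|/|\tilde v|\to1$ when the variance is infinite, and $|\tilde u|^2/n\to\operatorname{Var}(v)\in(0,\infty]$.

For the Wilcoxon test, the centered rank vector has squared norm $(n^3-n)/12$. Its inner product with $\tilde w$ is
$$
\frac12\sum_{i<j}(w_i-w_j)\operatorname{sign}\{v_i-v_j+(w_i-w_j)'\beta\}.
$$
The density of $v_1-v_2$ is bounded and continuous, with value $\int p^2$ at zero. This U-statistic therefore has mean $n^2\beta\int p^2+o(n^2|\beta|)$ and variance $O(n^3)$, which gives the claim. ∎

## References

Anatolyev, S. and Gospodinov, N. (2011). Specification testing in models with many instruments. *Econometric Theory* 27, 427–441.

Andrews, D. W. K. and Marmer, V. (2008). Exactly distribution-free inference in instrumental variables regression with possibly weak instruments. *Journal of Econometrics* 142, 183–200.

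Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. *Statistica Sinica* 6, 311–329.

Boot, T. and Ligtenberg, J. W. (2025). Identification- and many instrument-robust inference via invariant moment conditions. arXiv:2303.07822.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1, 317–366.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probability Theory and Related Fields* 75, 261–277.

Dereziński, M., Liang, F., Liao, Z. and Mahoney, M. W. (2020). Precise expressions for random projections: low-rank approximation and randomized Newton. arXiv:2006.10653.

DiCiccio, C. J. and Romano, J. P. (2017). Robust permutation tests for correlation and regression coefficients. *Journal of the American Statistical Association* 112, 1211–1220.

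Efron, B. (1969). Student's t-test under symmetry conditions. *Journal of the American Statistical Association* 64, 1278–1302.

Feng, L., Zhou, L. and Wang, X. (2026). Elliptical regularized Hotelling testing for high dimensional data. arXiv:2606.25942.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Annals of Mathematical Statistics* 23, 169–192.

Imbens, G. W. and Rosenbaum, P. R. (2005). Robust, accurate confidence intervals with a weak instrument: quarter of birth and education. *Journal of the Royal Statistical Society A* 168, 109–126.

Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer.

Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. *Review of Economic Studies* 89, 2663–2686.

Pan, G. M. and Zhou, W. (2011). Central limit theorem for Hotelling's $T^2$ statistic under large dimension. *Annals of Applied Probability* 21, 1860–1910.

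Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. *Proceedings of the 28th Conference on Learning Theory*, 1683–1709.

Tuvaandorj, P. (2024). Robust permutation tests in linear instrumental variables regression. *Journal of the American Statistical Association*, doi:10.1080/01621459.2024.2412363. arXiv:2111.13774.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
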